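# The Tightest Local Convex Representation of the Vectorial Mumford-Shah Functional by Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest local, convex and lower semicontinuous relaxation of the vectorial Mumford-Shah functional that uses one subgraph function per channel, for separable data terms and bounded channel ranges. Like the relaxation of Strekalovskiy, Chambolle and Cremers, it equals the original energy on subgraphs. It dominates their relaxation, and we find the sharp factor between the two over all such data terms: for planar color images it is 3/2. In fixed dimension and to any fixed accuracy, it is approximated by representations that remain exact on subgraphs and need linearly, rather than quadratically, many constraints in the number of labels. Finally, we consider the quadratic data term for bounded images of bounded variation whose approximate gradient is not identically zero. As the length weight tends to zero, the relaxed minimum determines the true one up to the factor $6^{1/3}<1.82$, for every dimension $n$ and channel number $k$. In the same limit the earlier relaxation can lose a factor $\min(n,k)^{1/3}$.

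## 1. Introduction

### 1.1. The Mumford-Shah Problem

The model of Mumford and Shah [16] approximates an image by a function that is smooth away from a set of edges. Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\alpha,\lambda>0$. For $u:\Omega\to\mathbb R^k$ with jump set $J_u$, the energy on an open set $U\subset\Omega$ is

$$
MS(u,U)=\sum_{i=1}^k\int_U\varrho_i(x,u_i)\,dx+\alpha\int_U|\nabla u|^2dx+\lambda\,\mathcal H^{n-1}(J_u\cap U).\tag{1}
$$

The classical data term is $\varrho_i(x,t)=(t-f_i(x))^2$ for an input image $f$. An edge is paid for once, however many channels jump across it.

Strekalovskiy, Chambolle and Cremers [19] constructed a convex functional $\mathcal F$ of the $k$ subgraph functions $\mathbf 1_{u_i}$. Their main theorem is the identity $\mathcal F(\mathbf 1_u)=MS(u)$ for $u\in SBV$. Many convex functionals satisfy this identity. Since relaxed minimizers need not be binary, the quality of a representation depends on its values away from the subgraphs, and larger values give better bounds. We therefore look for the largest representation and study what it gains.

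### 1.2. Related Work

The scalar representation comes from the calibrations of Alberti, Bouchitté and Dal Maso [1] and was turned into an algorithm in [18]. It has no relaxation gap in dimension one [6]. Carioni and Patrini [5] recently found a gap in the plane for crack-tip boundary data. For partitions with finitely many labels, a priori bounds on the gap are given in [13].

Mora's vectorial calibrations [15] are defined on the full product of the channel ranges, whose size is exponential in $k$. Liftings with one function per channel avoid this cost [9, 19]. They were extended to general coupled regularizers in [20], and the relaxation of [19] was discretized with sublabel accuracy in [14]. Compact relaxations for discrete piecewise linear priors are studied in [22].

Two works are closest to our optimality theorem. Chambolle, Cremers and Pock [7] derived a local convex envelope of the partition energy for finitely many labels. Lavenant [12] characterized the Eulerian lifting of convex integrands of the Jacobian as a convex, lower semicontinuous and subadditive envelope. We take our notion of optimality from these papers. Here the energy has competing bulk and jump terms, and only the distributions of the individual channels are available.

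### 1.3. Contributions

For separable data terms and bounded channel ranges, we study a convex functional $\mathcal G\ge\mathcal F$ and prove the following.

- **Exactness.** The identity of [19] holds for $\mathcal G$ and for a whole family of constraint sets. This family includes the linear-size set that [19] uses as an approximation (Theorem 1).
- **Optimality.** Every local, convex and lower semicontinuous relaxation in the same variables lies below $\mathcal G$ (Theorem 2). The sharp factor between $\mathcal F$ and $\mathcal G$, over all data terms, is $k\sin\frac{\pi}{2k}$ for $n=2$ and $\sqrt k$ for $k\le n$ (Theorem 3).
- **Linear size.** For fixed $n$ and fixed relative accuracy, $\mathcal G$ is approximated by exact representations whose number of constraints is linear in the total number of labels (Proposition 1).
- **A dimension-free bound.** Take the quadratic data term and a bounded $BV$ image with $\nabla f\not\equiv0$. As $\lambda\to0$, the true minimum is asymptotically at most $6^{1/3}$ times the relaxed one. A semidefinite relaxation with linearly many constraints already achieves this, while $\mathcal F$ admits no bound independent of $n$ and $k$ (Theorem 4).

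## 2. Preliminaries

We use the notation of [2]. For $u\in BV(\Omega;\mathbb R^k)$,

$$Du=\nabla u\,dx+D^cu+(u^+-u^-)\otimes\nu_u\,\mathcal H^{n-1}\llcorner J_u,$$

and $u\in SBV$ means $D^cu=0$. The approximate limit of $u$ is $\tilde u$. For a matrix $A$, we write $|A|$ for the Frobenius norm and $|A|_*$ for the sum of the singular values. We omit the argument $U$ of a functional when $U=\Omega$.

**Relaxed variables.** Let $\mu_{i,x}$ be probability measures on $\mathbb R$ that depend measurably on $x$, and put $v_i(x,t)=\mu_{i,x}((t,\infty))$. The choice $\mu_{i,x}=\delta_{u_i(x)}$ gives the subgraph functions $v=\mathbf 1_u$. We fix a range $I=[-M,M]$ and let $\mathcal C$ be the convex set of all $v$ whose measures are supported in $I$. Relaxed minima are taken over $\mathcal C$, and $\inf MS$ over $SBV(\Omega;I^k)$.

We assume that $\varrho_i\ge0$ is measurable in $x$ and continuous in $t$, with $\max_{t\in I}\varrho_i(\cdot,t)\in L^1(\Omega)$. This covers the quadratic data term for every $f\in L^2$. The functional

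$$\mathcal D(v,U)=\sum_i\int_U\int\varrho_i(x,t)\,d\mu_{i,x}(t)\,dx$$

is affine. On $\mathcal C$ it is continuous for convergence in $L^1(U\times I)$: along a subsequence the measures converge weakly for a.e. $x$, and dominated convergence applies.

**Dual variables.** A *profile* is an element of $C^1_c(\mathbb R;\mathbb R^n)^k$. Let $\mathcal K$ be a convex set of profiles containing $0$. A field $\sigma\in C_c^1(U\times\mathbb R;\mathbb R^n)^k$ is *admissible on $U$* if $\sigma(x,\cdot)\in\mathcal K$ for all $x$. With $p_i(x,t)=\int_{-\infty}^t\sigma_i(x,s)\,ds$, define

$$
L(v,\sigma)=-\sum_i\int_\Omega\int\Big(\operatorname{div}_xp_i+\frac{|\sigma_i|^2}{4\alpha}\Big)\,d\mu_{i,x}\,dx,\tag{2}
$$

$$
\mathcal R_{\mathcal K}(v,U)=\sup_{\sigma\text{ admissible on }U}L(v,\sigma),\qquad \mathcal F_{\mathcal K}=\mathcal D+\mathcal R_{\mathcal K}.\tag{3}
$$

Each $L(\cdot,\sigma)$ is affine and continuous on $\mathcal C$. Hence $\mathcal F_{\mathcal K}(\cdot,U)$ is convex and lower semicontinuous in $L^1(U\times I)$. Its minimum is attained, since $\mathcal C$ is weakly compact.

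**Lemma 1.** *The set function $\mathcal R_{\mathcal K}(v,\cdot)$ extends to an outer regular Borel measure. Let $\sigma\in\mathcal K$ be a profile, and suppose that a finite signed measure $\tau_\sigma$ satisfies*

$$\int\zeta\,d\tau_\sigma=-\sum_i\int_\Omega\int\Big(\nabla\zeta\cdot p_i+\zeta\frac{|\sigma_i|^2}{4\alpha}\Big)d\mu_{i,x}\,dx\qquad\forall\zeta\in C_c^1(\Omega).$$

*Then $\mathcal R_{\mathcal K}(v,\cdot)\ge\tau_\sigma$ on Borel sets.*

*Proof.* The set function vanishes on $\emptyset$ and is increasing, inner regular, and superadditive on disjoint open sets. Let $\sigma$ be admissible on $U_1\cup U_2$. Choose cutoffs $\zeta_j\in C_c^1(U_j;[0,1])$ whose sum is one on the projection of its support. Then $\zeta_j\sigma$ is admissible on $U_j$, and $L(v,\sigma)\le L(v,\zeta_1\sigma)+L(v,\zeta_2\sigma)$ because $\zeta_1^2+\zeta_2^2\le1$ there. This proves subadditivity, and the De Giorgi-Letta criterion [2, Theorem 1.53] gives the extension.

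For a profile $\sigma\in\mathcal K$ and $0\le\zeta\le1$ we have $L(v,\zeta\sigma)\ge\int\zeta\,d\tau_\sigma$. Let $\zeta$ increase to the indicator of an open set, and then use outer regularity. $\square$

If a positive measure dominates countably many measures $h_j\omega$, with $\omega\ge0$, it also dominates $(\sup_jh_j)\,\omega$. The densities of $\tau_\sigma$ used below depend continuously on $\sigma$ in the separable norm $\|\sigma\|_1+\|\sigma\|_\infty$. We may therefore take their pointwise supremum over all of $\mathcal K$.

## 3. The Convex Representation

### 3.1. The Sum of Norms

The relaxation of [19] is $\mathcal F:=\mathcal F_{\mathcal K_{\rm sum}}$, where

$$
\mathcal K_{\rm sum}=\Big\{\sigma:\ \sum_i\Big|\int_{t_i}^{t_i'}\sigma_i\,ds\Big|\le\lambda\quad\forall t,t'\in\mathbb R^k\Big\}.\tag{4}
$$

That paper uses an additional smooth component $\sigma_i^t\ge|\sigma_i|^2/(4\alpha)-\varrho_i$. For continuous data, optimizing over this component gives (3). For discontinuous data it gives at most (3), so our upper bounds for $\mathcal F$ apply to both definitions.

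With $n_i$ levels in channel $i$, the set (4) is described in [19] by $O(\sum_in_i^2)$ constraints per point. The same paper proposes a subset $\mathcal K_{\rm lin}\subset\mathcal K_{\rm sum}$ with $O(\sum_in_i)$ constraints, related to the partition relaxation of [21]. It consists of the profiles that have primitives $P_i$, with free constants of integration, and numbers $m_i$ such that

$$
|P_i(t)|\le \tfrac12m_i\quad\forall i,t,\qquad \sum_im_i\le\lambda.\tag{5}
$$

### 3.2. The Norm of the Sum

We consider $\mathcal G:=\mathcal F_{\mathcal K_{\max}}$, where

$$
\mathcal K_{\max}=\Big\{\sigma:\ \Big|\sum_i\int_{t_i}^{t_i'}\sigma_i\,ds\Big|\le\lambda\quad\forall t,t'\in\mathbb R^k\Big\}.\tag{6}
$$

No order between $t_i$ and $t_i'$ is imposed. Clearly $\mathcal G\ge\mathcal F$. Condition (6) is what the calibration method naturally gives for a sum of channel fields (compare [1, 15, 20]), and we claim no novelty for the condition itself.

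To derive it, let $u\in BV(\Omega;\mathbb R^k)$. The field $x\mapsto p_i(x,u_i(x))$ has compact support, so its divergence has total mass zero. The chain rule [2, Theorem 3.96] gives

$$
\begin{aligned}
-\int_\Omega(\operatorname{div}_xp_i)(x,u_i)\,dx={}&\int_\Omega\sigma_i(x,u_i)\cdot\nabla u_i\,dx+\int_\Omega\sigma_i(x,\tilde u_i)\cdot dD^cu_i\\
&+\int_{J_u}\Big(\int_{u_i^-}^{u_i^+}\sigma_i\,ds\Big)\cdot\nu_u\,d\mathcal H^{n-1}.
\end{aligned}\tag{7}
$$

All channels share the normal $\nu_u$. After summing over $i$, the jump integrand is therefore at most $\lambda$ by (6). Since $\sigma_i\cdot\xi-|\sigma_i|^2/(4\alpha)\le\alpha|\xi|^2$, we obtain

$$
\mathcal G(\mathbf 1_u,U)\le MS(u,U)\qquad\text{for }u\in SBV(\Omega;\mathbb R^k).\tag{8}
$$

### 3.3. Constraint Sets of Linear Size

Written out, (6) has $O(n_1^2\cdots n_k^2)$ constraints. We decouple it by letting a channel's share of $\lambda$ depend on the spatial direction.

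First, let $\mathcal K_{\rm mat}$ consist of the profiles for which there are primitives $P_i$, symmetric $n\times n$ matrices $S_i$ and numbers $\beta_i$ with

$$
\begin{pmatrix}S_i&P_i(t)\\P_i(t)^T&\beta_i\end{pmatrix}\succeq0\quad\forall i,t,\qquad\sum_iS_i\preceq\frac\lambda2\,\mathrm{Id},\qquad\sum_i\beta_i\le\frac\lambda2.\tag{9}
$$

This is a factorization condition of the Grothendieck-Pietsch kind, see [17]. We write $\mathcal S:=\mathcal F_{\mathcal K_{\rm mat}}$.

Second, take a finite set $N$ of unit vectors with $\theta:=\min_{|z|=1}\max_{\nu\in N}|z\cdot\nu|>0$. Let $\mathcal K_N$ consist of the sums $\sigma'+\sigma''$ of two profiles with the following properties, for some $\lambda'\in[0,\lambda]$. The profile $\sigma'$ satisfies (9) with $\lambda'$ in place of $\lambda$. For $\sigma''$ there are primitives $Q_i$ and numbers $l_{i\nu},r_{i\nu}$ with

$$
l_{i\nu}\le\nu\cdot Q_i(t)\le r_{i\nu},\qquad\sum_j(r_{j\nu}-l_{j\nu})\le\theta(\lambda-\lambda')\qquad\forall i,t,\ \nu\in N.\tag{10}
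$$

We write $\mathcal G_N:=\mathcal F_{\mathcal K_N}$. Both sets are convex.

**Proposition 1.** *We have $\mathcal K_{\rm lin}\subset\mathcal K_{\rm mat}\subset\mathcal K_N\subset\mathcal K_{\max}$ and*

$$\theta\,\mathcal G\le\mathcal G_N\le\mathcal G.$$

*Proof.* For the first inclusion take $S_i=\frac12m_i\mathrm{Id}$ and $\beta_i=\frac12m_i$. For the second take $\sigma''=0$. If (9) holds and $|e|=1$, then

$$\sum_i|e\cdot P_i(t_i)|\le\sum_i\sqrt{\beta_i\,e^TS_ie}\le\lambda/2 .$$

Thus $\sigma'$ contributes at most $\lambda'$ to the norm in (6). By (10) and the definition of $\theta$, the profile $\sigma''$ contributes at most $\lambda-\lambda'$. This proves the third inclusion.

If $\sigma\in\mathcal K_{\max}$, then for each unit vector $\nu$ the oscillations of the functions $\nu\cdot p_i$ sum to at most $\lambda$. Hence $\theta\sigma\in\mathcal K_N$, with $\lambda'=0$. The lower bound follows from $\mathcal D\ge0$ and

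$$
L(v,\theta\sigma)\ge\theta L(v,\sigma)\qquad(0\le\theta\le1).\tag{11}
$$

$\square$

When the primitives are sampled at $n_i$ levels, (9) has $\sum_in_i$ matrix inequalities of order $n+1$ and two coupling constraints. Condition (10) adds $|N|(1+2\sum_in_i)$ linear inequalities. A $\sqrt{2\eta}$-net of the sphere gives $\theta\ge1-\eta$ with $|N|=O_n(\eta^{-(n-1)/2})$. In the plane, equally spaced lines give $\theta=\cos\frac{\pi}{2|N|}$, so eight directions lose less than two percent.

### 3.4. Exactness on Subgraphs

**Theorem 1.** *Let $\mathcal K$ be convex with $\mathcal K_{\rm lin}\subset\mathcal K\subset\mathcal K_{\max}$. Then*

$$\mathcal F_{\mathcal K}(\mathbf 1_u,U)=MS(u,U)$$

*for all $u\in SBV(\Omega;\mathbb R^k)$ and all open $U\subset\Omega$. If $u:\Omega\to I^k$ is measurable and not in $SBV$, then $\mathcal F_{\mathcal K}(\mathbf 1_u)=\infty$. In particular, this holds for $\mathcal F$, $\mathcal S$, $\mathcal G_N$ and $\mathcal G$.*

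*Proof.* By (8), it suffices to prove the lower bounds for $\mathcal K=\mathcal K_{\rm lin}$. Let $u\in BV$. Formula (7) identifies the measure $\tau_\sigma$ of Lemma 1. It has three mutually singular parts, and we maximize their densities over $\sigma\in\mathcal K_{\rm lin}$.

Every profile with $\sum_i\|\sigma_i\|_1\le\lambda/2$ belongs to $\mathcal K_{\rm lin}$. Using narrow bumps, we can therefore prescribe each $\sigma_i$ arbitrarily at one point. Consequently the supremum of the Lebesgue densities is $\alpha|\nabla u|^2$, and the supremum of the densities with respect to $|D^cu|$ is $+\infty$.

At $x\in J_u$, choose $i$ with $u_i^+\ne u_i^-$. Take a smooth $\chi\ge0$ of integral one, supported between these two values. Put $\sigma_i=\operatorname{sign}(u_i^+-u_i^-)\lambda\chi\,\nu_u(x)$ and $\sigma_j=0$ for $j\ne i$. This profile satisfies (5) with $m_i=\lambda$, and its jump density at $x$ is $\lambda$.

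By Lemma 1 and the remark following it,

$$\mathcal R_{\mathcal K_{\rm lin}}(\mathbf 1_u,U)\ge\alpha\int_U|\nabla u|^2dx+\lambda\mathcal H^{n-1}(J_u\cap U),$$

and the left side is infinite if $|D^cu|(U)>0$.

Finally, let $u:\Omega\to I^k$ be measurable with finite relaxed energy. Choose $\chi\in C_c^1(\mathbb R)$ equal to a constant $\delta>0$ on $I$, with $\|\chi\|_1\le\lambda/2$. Testing in a single channel with $\sigma_i=\chi(t)\phi(x)$, where $\phi\in C_c^1(\Omega;\mathbb R^n)$ and $|\phi|\le1$, gives

$$-\delta\int_\Omega u_i\operatorname{div}\phi\,dx\le\mathcal R_{\mathcal K_{\rm lin}}(\mathbf 1_u)+\frac{\delta^2|\Omega|}{4\alpha}.$$

Hence $u\in BV$, and $D^cu=0$ by the first part. $\square$

### 3.5. Optimality

A *local convex relaxation* is a functional $\mathcal E(v,U)\in[0,\infty]$, defined for $v\in\mathcal C$ and open $U\subset\Omega$, with three properties:

1. $\mathcal E(\cdot,U)$ is convex and lower semicontinuous for convergence in $L^1(U\times I)$. In particular, it depends only on the restriction of $v$ to $U\times I$.
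2. $\mathcal E(v,\cdot)$ is the restriction of a Borel measure to the open sets.
3. $\mathcal E(\mathbf 1_u,U)\le MS(u,U)$ for all $u\in SBV(\Omega;I^k)$.

Locality refers only to the spatial variable. The functional may couple all labels and channels in any way, and it need not be given by a constraint set.

**Theorem 2.** *The functional $\mathcal G$ is a local convex relaxation. Every local convex relaxation $\mathcal E$ satisfies*

$$\mathcal E(v,U)\le\mathcal G(v,U)\qquad\text{for all }v\in\mathcal C\text{ and all open }U\subset\Omega.$$

*Proof.* The first claim follows from Section 2 and (8). For the second, write $\mathcal R=\mathcal R_{\mathcal K_{\max}}$. We will express $v$ on a small ball as a mixture of flat jumps and smooth functions.

In Steps 1 to 3 we assume that $v$ is *regular*. This means that each $v_i$ is the restriction of a smooth function on $\mathbb R^n\times I$, with $v_i(x,-M)=1$, $v_i(x,M)=0$, and $-\partial_tv_i$ bounded below by a positive constant. Lemma 1 then gives

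$$
\mathcal R(v,U)\ge\int_Ug\,dx,\qquad g(x):=\sup_{\sigma\in\mathcal K_{\max}}\sum_i\int_I\Big(\sigma_i\cdot\nabla_xv_i-\frac{|\sigma_i|^2}{4\alpha}|\partial_tv_i|\Big)dt.\tag{12}
$$

*Step 1: Duality at a point.* Fix $x_0\in\Omega$, and put $b_i=\nabla_xv_i(x_0,\cdot)$ and $w_i=-\partial_tv_i(x_0,\cdot)$. For continuous $\gamma:I^k\times I^k\to\mathbb R^n$ define

$$T_i\gamma(t)=\iint\big(1_{\{t<s_i'\}}-1_{\{t<s_i\}}\big)\gamma(s,s')\,ds\,ds'.$$

For $a\in L^2(I;\mathbb R^n)^k$ let

$$
\Phi(a)=\inf_\gamma\Big\{\alpha\sum_i\int_I\frac{|a_i-T_i\gamma|^2}{w_i}\,dt+\lambda\|\gamma\|_1\Big\}.\tag{13}
$$

This function is convex, and $0\le\Phi(a)\le C\|a\|_2^2$. It is therefore continuous and equal to its biconjugate. By Fubini's theorem,

$$\sum_i\int_I\sigma_i\cdot T_i\gamma\,dt=\iint\gamma(s,s')\cdot\Big(\sum_i\int_{s_i}^{s_i'}\sigma_i\,dt\Big)ds\,ds'.$$

Hence $\Phi^*(\sigma)=\frac1{4\alpha}\sum_i\int_I|\sigma_i|^2w_i\,dt$ if $\sigma$ satisfies the inequality in (6) on $I^k\times I^k$, and $\Phi^*(\sigma)=\infty$ otherwise. In the first case, extending $\sigma$ by zero and mollifying gives profiles in $\mathcal K_{\max}$ that converge to $\sigma$ in $L^2$. Thus

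$$
\Phi(b)\le g(x_0).\tag{14}
$$

*Step 2: A mixture on a small ball.* Translate $x_0$ to $0$, fix $\gamma$, and let $B=B_r(0)\Subset\Omega$. Where $\gamma(s,s')\neq0$, put $\nu=\gamma/|\gamma|$. For $h\in(-r,r)$, consider the function equal to $s'$ on $\{x\cdot\nu>h\}$ and to $s$ elsewhere. Give these functions the weight $|\gamma(s,s')|\,ds\,ds'\,dh$.

Their total weight is $2r\|\gamma\|_1$. Since the areas of parallel sections of $B$ integrate to $|B|$, their weighted jump energy on $B$ is at most $\lambda\|\gamma\|_1|B|$. A point $x\in B$ receives the value $s'$ for a set of $h$ of length $r+x\cdot\nu$. The weighted integral of their subgraph functions is therefore

$$x\cdot T_i\gamma(t)+r\,e_i(t),\qquad e_i(t):=\iint\big(1_{\{t<s_i'\}}+1_{\{t<s_i\}}\big)|\gamma|\,ds\,ds'.$$

The functions $T_i\gamma$ and $e_i$ are $C^1$ on $I$. Consider the remainder

$$\hat v_i=v_i-x\cdot T_i\gamma-r\,e_i.$$

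Uniformly on $B\times I$,

$$
-\partial_t\hat v_i=w_i+O(r),\qquad\nabla_x\hat v_i=b_i-T_i\gamma+O(r).\tag{15}
$$

For small $r$, every $\hat v_i(x,\cdot)$ thus decreases strictly from the same value $m=1-2r\|\gamma\|_1>0$ to $0$. For $y\in(0,m)$, the equations $\hat v_i(x,u_i^y(x))=y$ define a $C^1$ function $u^y:B\to I^k$ with bounded gradient. Implicit differentiation and a change of variables give

$$\int_0^m\mathbf 1_{u_i^y}\,dy=\hat v_i,\qquad\int_0^m|\nabla u_i^y|^2dy=\int_I\frac{|\nabla_x\hat v_i|^2}{|\partial_t\hat v_i|}\,dt.$$

Together, the flat jumps and the functions $u^y$ form a probability distribution of $SBV$ functions whose mean subgraph is exactly $v$ on $B\times I$. Their mean data term is $\mathcal D(v,B)$. Extend them by zero outside $B$. Jensen's inequality for the convex lower semicontinuous functional $\mathcal E(\cdot,B)$, property 3 and (15) yield

$$
\mathcal E(v,B)\le\mathcal D(v,B)+|B|\Big(\alpha\sum_i\int_I\frac{|b_i-T_i\gamma|^2}{w_i}\,dt+\lambda\|\gamma\|_1+O(r)\Big).\tag{16}
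$$

*Step 3: Differentiation of measures.* With $\gamma=0$, the construction works on every ball $B\Subset\Omega$. It gives $\mathcal E(v,B)\le\mathcal D(v,B)+C|B|$, with $C$ independent of $B$. By the Besicovitch differentiation theorem, $\mathcal E(v,\cdot)$ is absolutely continuous.

Now divide (16) by $|B|$, let $r\to0$, and minimize over $\gamma$. By (14), the density of $\mathcal E(v,\cdot)-\mathcal D(v,\cdot)$ is at most $g$ almost everywhere. Together with (12), this proves the theorem for regular $v$.

*Step 4: Approximation.* Let $v\in\mathcal C$, let $U'\Subset U$ be open, and let $\delta>0$ be small. We modify $v$ three times.

First, push its measures forward by $t\mapsto at$, where $a=1-\delta$, and call the result $v'$. If $\sigma$ is admissible, so is $\sigma^a(x,t)=a\sigma(x,at)$, and $L(v',\sigma)\le L(v,\sigma^a)$. Hence $\mathcal R(v',U)\le\mathcal R(v,U)$.

Second, extend $v'$ by $\mathbf 1_0$ outside $\Omega$. Mollify it in $(x,t)$, with radius less than both $\delta M$ and $\operatorname{dist}(U',\partial U)$, to obtain $v''\in\mathcal C$. If $\sigma$ is admissible on $U'$, then $L(v'',\sigma)$ is an average of values of $L(v',\cdot)$ at translates of $\sigma$. These translates are admissible on $U$, so $\mathcal R(v'',U')\le\mathcal R(v',U)$.

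Third, put $v^\delta=(1-\delta)v''+\delta v^0$, where $v^0$ corresponds to the uniform distribution on $I$ in every channel. Since $\mathcal R(v^0,\cdot)=0$, convexity gives $\mathcal R(v^\delta,U')\le\mathcal R(v,U)$.

The functions $v^\delta$ are regular and converge to $v$ in $L^1(\Omega\times I)$. Therefore

$$\mathcal E(v,U')\le\liminf_{\delta\to0}\mathcal G(v^\delta,U')\le\mathcal D(v,U')+\mathcal R(v,U)\le\mathcal G(v,U).$$

Letting $U'$ increase to $U$ completes the proof. $\square$

For $k=1$ the sets (4) and (6) coincide, so the scalar representation of [1] is already optimal in this sense. In particular, local optimality does not exclude a relaxation gap [5].

## 4. Comparison of the Minimal Values

We now measure the gain over $\mathcal F$. In the lemmas of this section,

$$f\in BV(\Omega;\mathbb R^k),\qquad\max_i\|f_i\|_\infty<M,\qquad\varrho_i(x,t)=|t-f_i(x)|^q,\quad q\ge1.$$

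Asymptotic statements refer to $\lambda\to0$ with $f$ and $\alpha$ fixed. We put

$$\varepsilon=\lambda^{1/(q+1)},\qquad\kappa_q=\Big(\frac{q+1}{2q}\Big)^{q/(q+1)}.$$

### 4.1. Lower Bounds from Dual Fields

Let $\mathcal K$ be as in Theorem 1. Let $Z_{\mathcal K}$ be the set of $z\in(\mathbb R^n)^k$ such that $(\lambda\chi_iz_i)_i\in\mathcal K$ whenever $\chi_i\in C_c^1(\mathbb R)$, $\chi_i\ge0$ and $\int\chi_i\le1$. This set is convex and bounded. It contains $0$ and is stable under replacing any $z_i$ by $0$.

**Lemma 2.** *If $z:\Omega\to Z_{\mathcal K}$ is measurable and $d_i:=z_i\cdot\nabla f_i\ge0$ for all $i$, then*

$$\liminf\varepsilon^{-q}\min\mathcal F_{\mathcal K}\ge\kappa_q\sum_i\int_\Omega d_i^{\,q/(q+1)}dx.$$

*Proof.* Fix $\eta>0$. By the $C^1$ Lusin property of $BV$ functions [8, Section 6.6], there are $g\in C^1(\mathbb R^n;\mathbb R^k)$ and $E\subset\Omega$ with $|\Omega\setminus E|<\eta$ such that $f=g$ and $\nabla f=\nabla g$ on $E$.

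First take any $\hat z\in C_c^\infty(\Omega;Z_{\mathcal K})$, positive $\ell_i\in C^\infty(\mathbb R^n)$, and a smooth $\chi\ge0$ supported in $[-1,1]$ with $\int\chi\le1$. The primitives

$$p_i(x,t)=\lambda\hat z_i(x)\int_{-\infty}^{s}\chi,\qquad s=\frac{t-g_i(x)}{\varepsilon\ell_i(x)},$$

define an admissible field. Since $s\chi(s)$ is bounded, we have, uniformly in $(x,t)$,

$$-\operatorname{div}_xp_i=\varepsilon^q\,\frac{\hat z_i\cdot\nabla g_i}{\ell_i}\chi(s)+O(\varepsilon^{q+1}),\qquad|\sigma_i|^2=O(\varepsilon^{2q}).$$

Insert this field in (2) and add the data term on $E$. As the $\mu_{i,x}$ are probability measures,

$$
\liminf\varepsilon^{-q}\min\mathcal F_{\mathcal K}\ge\sum_i\int_\Omega\min_{|s|\le1}\Big(\frac{\hat z_i\cdot\nabla g_i}{\ell_i}\chi(s)+1_E\,\ell_i^q|s|^q\Big)dx.\tag{17}
$$

By mollification and dominated convergence, (17) extends to measurable $\hat z:\Omega\to Z_{\mathcal K}$ and to measurable $\ell_i$ bounded between positive constants. By uniform approximation, it also holds for $\chi(s)=\frac{q+1}{2q}(1-|s|^q)_+$, which has integral one.

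On $E\cap\{d_i>\eta\}$ choose $\hat z_i=z_i$ and $\ell_i^{q+1}=\frac{q+1}{2q}d_i$. The $i$-th integrand then equals $\ell_i^q=\kappa_qd_i^{q/(q+1)}$. Elsewhere choose $\hat z_i=0$ and $\ell_i=1$, so that it vanishes. Now let $\eta\to0$. $\square$

### 4.2. An Upper Bound for the Sum of Norms

**Lemma 3.** *We have*

$$\limsup\varepsilon^{-q}\min\mathcal F\le\kappa_q\int_\Omega\Big(\sum_i|\nabla f_i|^q\Big)^{1/(q+1)}dx.$$

*Proof.* Take positive $\ell_i\in C^\infty(\mathbb R^n)$, and let $\mu_{i,x}$ be uniform on the interval with center $f_i(x)$ and radius $\varepsilon\ell_i(x)$. For small $\varepsilon$ this defines an element of $\mathcal C$. Its data term is $\frac{\varepsilon^q}{q+1}\sum_i\int_\Omega\ell_i^q\,dx$.

Let $\sigma$ be admissible for (4), and let $m_i(x)$ be the diameter of $p_i(x,\mathbb R)$. Then $|p_i|\le m_i$ and $\sum_im_i\le\lambda$. The average

$$\bar p_i(x,t)=\frac12\int_{-1}^1p_i(x,t+\varepsilon\ell_i(x)s)\,ds$$

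satisfies $|\partial_t\bar p_i|\le m_i/(2\varepsilon\ell_i)$. Moreover,

$$(\operatorname{div}_x\bar p_i)(x,f_i)=\int\operatorname{div}_xp_i\,d\mu_{i,x}+\frac{\nabla\ell_i}{2\ell_i}\cdot\int_{-1}^1s\,\frac{d}{ds}p_i(x,f_i+\varepsilon\ell_is)\,ds.$$

Integration by parts shows that the last term is $O(\lambda)$, uniformly in $\sigma$. Applying (7) to $\bar p_i$ and $f$ gives

$$L(v,\sigma)\le\sum_i\int_\Omega\frac{m_i}{2\varepsilon\ell_i}\,d|Df_i|+O(\lambda).$$

With $\omega=dx+|Df|$, it follows that

$$
\limsup\varepsilon^{-q}\min\mathcal F\le\int_\Omega\max_i\Big(\frac1{2\ell_i}\frac{d|Df_i|}{d\omega}\Big)d\omega+\frac1{q+1}\sum_i\int_\Omega\ell_i^q\,dx.\tag{18}
$$

By approximation $\omega$-almost everywhere, (18) holds for all Borel $\ell_i$ with values in an interval $[1/R,R]$.

Put $\ell_i=R$ on a Lebesgue null set carrying the singular part of $Df$. Elsewhere let $W=\sum_i|\nabla f_i|^q$. Where $W=0$, put $\ell_i=1/R$. Where $W>0$, define $h$ by $h^{q+1}W=\frac{q+1}{2q}$, and let $\ell_i$ be the truncation of $h|\nabla f_i|$ to $[1/R,R]$. The right side of (18) is then at most

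$$\int_{\{W>0\}}\Big(\frac1{2h}+\frac{h^qW}{q+1}\Big)dx+\frac{|Df|(\Omega)}{2R}+\frac{k|\Omega|}{R^q}.$$

The integrand equals $\kappa_qW^{1/(q+1)}$. Let $R\to\infty$. $\square$

### 4.3. The Sharp Factor

Define

$$c_{n,k}=\max\Big\{\sum_{i=1}^k|z_i|:\ z_i\in\mathbb R^n,\ \Big|\sum_i\pm z_i\Big|\le1\text{ for all signs}\Big\}.$$

This constant belongs to the study of large signed sums, see [3]. We recall two known values.

- For $k\le n$ it is $\sqrt k$. Averaging over the signs gives $\sum_i|z_i|^2\le1$, and orthogonal vectors of equal length are extremal.
- For $n=2$ it is $k\sin\frac\pi{2k}$. The polygon $\sum_i[-z_i,z_i]$ lies in the unit disc, has at most $2k$ vertices, and has perimeter $4\sum_i|z_i|$. The regular $2k$-gon is of this form and maximizes the perimeter.

In particular, $c_{2,3}=3/2$.

**Theorem 3.** *For all data terms as in Section 2,*

$$\mathcal F\le\mathcal G\le c_{n,k}\,\mathcal F.$$

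*For every $q\ge1$ there is a linear image $f$ such that, with $\varrho_i=|t-f_i|^q$,*

$$\liminf_{\lambda\to0}\frac{\min\mathcal G}{\min\mathcal F}\ge c_{n,k}^{\,q/(q+1)}.$$

*Thus no smaller constant works for all data terms and weights, even for the minimal values.*

*Proof.* Write $c=c_{n,k}$. Exchanging $t_i$ and $t_i'$ in (6) changes the sign of the $i$-th integral. Hence $c^{-1}\mathcal K_{\max}\subset\mathcal K_{\rm sum}$, and the first claim follows from (11).

Let $z$ attain the maximum defining $c$. By convexity, $|\sum_i\tau_iz_i|\le1$ whenever all $|\tau_i|\le1$, so $z\in Z_{\mathcal K_{\max}}$. Put $f_i(x)=a|z_i|^{1/q-1}z_i\cdot x$, with $f_i=0$ if $z_i=0$. Here $a>0$ is so small that $\|f_i\|_\infty<M$. Lemma 2 gives the lower bound $\kappa_q|\Omega|a^{q/(q+1)}c$ for $\mathcal G$. Lemma 3 gives the upper bound $\kappa_q|\Omega|a^{q/(q+1)}c^{1/(q+1)}$ for $\mathcal F$. Their quotient is $c^{q/(q+1)}$, which tends to $c$ as $q\to\infty$. $\square$

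For planar color images and the quadratic data term, the relaxed minimum in this example increases asymptotically by a factor of at least $(3/2)^{2/3}>1.31$.

### 4.4. A Dimension-Free Bound

It remains to compare the relaxed minima with the true one. From now on $q=2$. We construct partitions by correlated rounding [11], in the form of exponential clocks [4]. The use of correlated rounding to obtain partitions of small area in high dimension goes back to [10].

**Lemma 4.** *Let $B$ be a ball and $A$ a $k\times n$ matrix. Then*

$$\inf_Y\Big\{\int_B|A(Y(x)-x)|^2dx+\lambda\mathcal H^{n-1}(J_Y\cap B)\Big\}\le\tfrac32\,(\lambda|A|_*)^{2/3}|B|,$$

*where $Y:B\to\mathbb R^n$ is constant on the cells of a finite polyhedral partition.*

*Proof.* Assume $A\ne0$. Fix a positive definite matrix $\Sigma$ and finitely many distinct points $y_j$. Put

$$w_j(x)=\exp\big(x\cdot\Sigma^{-1}y_j-\tfrac12y_j\cdot\Sigma^{-1}y_j\big),\qquad W=\sum_jw_j,\qquad\pi_j=w_j/W.$$

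Let $X_j$ be independent exponential variables of mean one, and set $Y(x)=y_j$ where $j$ minimizes $X_j/w_j(x)$. The cells are polyhedral, and $Y(x)=y_j$ has probability $\pi_j(x)$.

To compute the expected interface between two cells $j\ne m$, fix all variables except $X_j$. Let $C\subset B$ be the set where $m$ is minimizing among the indices other than $j$, and put $G=X_mw_j/w_m$. The interface is $C\cap\{G=X_j\}$. By the coarea formula, its conditional expected area is

$$\int_Ce^{-G}|\nabla G|\,dx=|\Sigma^{-1}(y_j-y_m)|\int_CGe^{-G}dx.$$

At a fixed $x$, the variable $\tau=X_m/w_m$ is exponential with rate $w_m$. Given $\tau$, we have $G=\tau w_j$, and $x\in C$ has probability $e^{-\tau(W-w_j-w_m)}$. Thus

$$\mathbb E\big[1_CGe^{-G}\big]=\int_0^\infty w_jw_m\tau e^{-\tau W}d\tau=\pi_j\pi_m.$$

By the Cauchy-Schwarz inequality, the density of the expected area of $J_Y$ is

$$\frac12\sum_{j,m}\pi_j\pi_m|\Sigma^{-1}(y_j-y_m)|\le\Big(\frac12\sum_j\pi_j|\Sigma^{-1}(y_j-x)|^2\Big)^{1/2}.$$

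Now take the points of $\delta\mathbb Z^n\cap B_{1/\delta}(0)$ and let $\delta\to0$. The weights $\pi_j(x)$ are proportional to the Gaussian density with mean $x$ and covariance $\Sigma$. By convergence of Riemann sums, the second moment matrix of $Y(x)-x$ tends to $\Sigma$, uniformly on $B$. The infimum in the lemma is therefore at most

$$|B|\Big(\operatorname{tr}(A\Sigma A^T)+\lambda\sqrt{\tfrac12\operatorname{tr}\Sigma^{-1}}\Big).$$

Choose $\Sigma=s^2(A^TA+\eta\,\mathrm{Id})^{-1/2}$ and let $\eta\to0$. The bracket tends to $s^2|A|_*+\frac\lambda s\sqrt{|A|_*/2}$. For $s^3=\lambda(8|A|_*)^{-1/2}$, this equals $\frac32(\lambda|A|_*)^{2/3}$. $\square$

**Theorem 4.** *Let $f\in BV(\Omega;\mathbb R^k)$ with $\max_i\|f_i\|_\infty<M$, let $\varrho_i=(t-f_i)^2$, and fix $\alpha>0$. Put $\kappa=(9/16)^{1/3}$. As $\lambda\to0$,*

$$
\lim\lambda^{-2/3}\min\mathcal F=\kappa\int_\Omega|\nabla f|^{2/3}dx,\tag{19}
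$$

$$
\liminf\lambda^{-2/3}\min\mathcal S\ge\kappa\int_\Omega|\nabla f|_*^{2/3}dx,\tag{20}
$$

$$
\limsup\lambda^{-2/3}\inf MS\le\frac32\int_\Omega|\nabla f|_*^{2/3}dx.\tag{21}
$$

*Consequently, unless $\nabla f=0$ almost everywhere,*

$$\limsup_{\lambda\to0}\frac{\inf MS}{\min\mathcal S}\le6^{1/3},$$

*and the same bound holds for $\mathcal G_N$ and $\mathcal G$. In contrast, there are linear images with*

$$\liminf_{\lambda\to0}\frac{\inf MS}{\min\mathcal F}\ge\min(n,k)^{1/3}.$$

*Proof.* Write $A=\nabla f(x)$, with rows $a_i$, and note that $\kappa=\kappa_2$. In the two choices of $z$ below, put $z=0$ where $A=0$.

The upper bound in (19) is Lemma 3. For the lower bound take $z_i=|a_i|a_i/|A|^2$. Then $\sum_i|z_i|=1$, so $z\in Z_{\mathcal K_{\rm sum}}$. Moreover $\sum_i(z_i\cdot a_i)^{2/3}=|A|^{2/3}$, and Lemma 2 applies.

For (20), let $O$ be the partial isometry in the polar decomposition of $A$, with rows $o_i$. It depends measurably on $A$ and satisfies $\sum_io_io_i^T\preceq\mathrm{Id}$. The numbers $b_i=o_i\cdot a_i$ are the diagonal entries of $(AA^T)^{1/2}$, so they are nonnegative and sum to $|A|_*$. Put $\vartheta_i=(b_i/|A|_*)^{1/2}$ and $z_i=\vartheta_io_i$.

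A profile $(\lambda\chi_iz_i)_i$ as in Section 4.1 has primitives with values in the segments $\frac\lambda2[-z_i,z_i]$. These satisfy (9) with $S_i=\frac\lambda2o_io_i^T$ and $\beta_i=\frac\lambda2\vartheta_i^2$. Hence $z\in Z_{\mathcal K_{\rm mat}}$. Since

$$\sum_i(z_i\cdot a_i)^{2/3}=\sum_i\frac{b_i}{|A|_*^{1/3}}=|A|_*^{2/3},$$

Lemma 2 gives (20).

For (21) we also use quantization. Let $h\in BV(U;\mathbb R^k)$ be bounded and let $\delta>0$. Round each component to a grid of step $\delta$. By the coarea formula, suitable offsets of the grids give a piecewise constant $\hat h\in SBV(U;\mathbb R^k)$ with

$$
|\hat h-h|^2\le k\delta^2,\qquad\mathcal H^{n-1}(J_{\hat h})\le k|Dh|(U)/\delta.\tag{22}
$$

Fix $\eta\in(0,1)$. By differentiation of measures and Vitali's theorem, there are finitely many balls $B_j\Subset\Omega$ with disjoint closures, and matrices $A_j$, such that

$$|Df-A_j\,dx|(B_j)\le\eta|B_j|,\qquad|A_j|_*^{2/3}|B_j|\le\int_{B_j}\big(|\nabla f|_*^{2/3}+\eta\big)dx,$$

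and such that $U=\Omega\setminus\bigcup_j\overline{B_j}$ has measure at most $\eta$.

On $B_j$ put $u=A_jY_j+\hat h_j$. Here $Y_j$ realizes the bound of Lemma 4 up to $\eta\varepsilon^2|B_j|$, and $\hat h_j$ quantizes $h_j=f-A_jx$ with step $\eta^{1/2}\varepsilon$. Then

$$|u-f|^2\le(1+\sqrt\eta)\,|A_j(Y_j-x)|^2+2k\sqrt\eta\,\varepsilon^2,$$

and by (22) the jumps of $\hat h_j$ cost at most $k\sqrt\eta\,\varepsilon^2|B_j|$.

On $U$ let $u$ quantize $f$ with step $\eta^{-1/3}\varepsilon$. Its energy there is at most $k\eta^{1/3}\varepsilon^2(1+|Df|(\Omega))$. The spheres $\partial B_j$ add $O(\lambda)=o(\varepsilon^2)$. The resulting function is in $SBV$ and has $\nabla u=0$. Truncating it to $I^k$ does not increase its energy. Therefore

$$\limsup\varepsilon^{-2}\inf MS\le\frac32\int_\Omega|\nabla f|_*^{2/3}dx+C\eta^{1/3},$$

with $C$ independent of $\eta$. This proves (21).

Finally, $\frac32/\kappa=6^{1/3}$, and $\min\mathcal S\le\min\mathcal G_N\le\min\mathcal G\le\inf MS$. For a linear image whose gradient has $d=\min(n,k)$ equal nonzero singular values, we have $|\nabla f|_*=\sqrt d\,|\nabla f|$. The last claim then follows from (19) and (20). $\square$

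## 5. Conclusion

For separable data terms and bounded ranges, bounding the norm of the summed channel fluxes gives the largest local convex representation of the vectorial Mumford-Shah functional by subgraphs. In fixed dimension it can be approximated to any fixed accuracy with linearly many constraints, without losing exactness on subgraphs. For the quadratic data term and bounded $BV$ images, the limit $\lambda\to0$ explains the gain. The true minimum is governed, up to an absolute constant, by the sum of the singular values of the image gradient. The relaxations $\mathcal S$, $\mathcal G_N$ and $\mathcal G$ capture this quantity, whereas $\mathcal F$ sees only the Frobenius norm. The factor $6^{1/3}$ is an asymptotic bound on minimal values. We have not proved such a bound at fixed $\lambda$, and we have not tested the new constraint sets numerically.
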